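\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,url}

\newcommand{\SO}{\ensuremath{\mathsf{SO(3)}}}
\newcommand{\Orth}{\ensuremath{\mathsf{O(3)}}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\refeqn}[1]{(\ref{eqn:#1})}
\newtheorem{prop}{Proposition}
\newtheorem{assump}{Assumption}

\title{\LARGE \bf Gyro-Free Attitude Formation Tracking from One Line-of-Sight\\ per Spacecraft on Asynchronous Keplerian Orbits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks
\maketitle

\begin{abstract}
Attitude determination and control are studied for spacecraft that measure nothing but lines-of-sight to one another. The spacecraft fly on unknown elliptic Keplerian orbits that are asynchronous, meaning that no two keep a constant altitude difference. It is shown that one body-frame line-of-sight, recorded over any interval by a torque-free spacecraft of unknown inertia, determines its angular velocity, its attitude and both orbits, up to a common rotation and one explicit twofold ambiguity. With three lines-of-sight, only the common rotation remains, even for arbitrary continuous attitude motion. The relative attitudes of a torque-free formation are determined if and only if every spacecraft sees at least one other and the sensing graph is weakly connected. On these graphs, for three or more spacecraft with known inertias and compact prior bounds on orbits and initial rates, a centralized output feedback tracks a class of analytic commands from every initial attitude. Its error is proportional to the noise and disturbances when these are small.
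\end{abstract}

\section{Introduction}

A camera that points at a neighboring spacecraft is a cheap and drift-free sensor, and it is natural to ask how much of the attitude hardware of a formation it can replace. Line-of-sight (LOS) measurements within a triangle of vehicles determine relative attitudes~\cite{And09}. Wu and Lee used such measurements directly in a tracking controller for a chain of spacecraft~\cite{WuLee12}, and later added position control~\cite{WuLee14}. More general networks are treated in~\cite{Tra22,Bou23,Pre26}.

These works rest on the geometry of several simultaneous bearings. The controller of~\cite{WuLee12} needs at least two LOS and the angular velocity of every spacecraft. Its analysis also holds the directions between spacecraft fixed, so it yields no information on where the formation points relative to the Earth. A single direction has been used to estimate attitude when its inertial representation is known~\cite{Lee06}, and to estimate angular velocity when it is inertially constant~\cite{Mag16}. The direction to a neighbor on an unknown orbit is neither.

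A separate literature uses measurements between spacecraft to determine orbits. It goes back to the work of Markley and Psiaki on inertially resolved relative positions, where equal altitude histories already appear as a degenerate case~\cite{Mar84,Psi99}. For bearings alone, local observability has been examined by rank tests~\cite{Yim04,Kau16,Zho23}, and navigation has been demonstrated in flight~\cite{Kru24}. There the attitude of the camera is supplied in advance, typically from the stars.

In this paper, the orbits, the attitudes and the angular velocities are all unknown. We assume elliptic Keplerian orbits such that no two spacecraft keep a constant altitude difference, and we prove the following.
\begin{itemize}
\item One LOS measured from a torque-free body determines its attitude motion and both orbits, up to a common rotation and an exchange of the orbits. This holds for a larger class of attitude motions, in which the altitude condition is also necessary (Proposition \ref{prop:one}).
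\item The angle between two LOS determines all three orbits, up to an orthogonal transformation and an interchange of the targets. Three LOS determine any continuous attitude motion relative to the orbits (Proposition \ref{prop:angle}).
\item The relative attitudes of a torque-free formation are determined exactly when each spacecraft measures some LOS and the sensing graph is weakly connected (Proposition \ref{prop:graph}). Thus $n$ LOS suffice for $n$ spacecraft, and fewer never do.
\item On such graphs, with $n\geq3$, known inertias and compact prior bounds, centralized LOS feedback tracks commands whose angular velocities are entire and bounded on horizontal strips. It tolerates sufficiently small noise and disturbances (Proposition \ref{prop:track}).
\end{itemize}

Compared with~\cite{WuLee12}, the rate sensors, the reciprocal measurements and the third spacecraft assigned to each edge are all removed. Compared with~\cite{Yim04,Kau16,Zho23}, the attitude reference is removed and the uniqueness is global. The price is a model-based estimator in place of memoryless feedback, and we make no claim on its computational cost or on the size of its error constants.

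The proofs use complex time. The attitude of a free rigid body is a single-valued function of complex time, as found by Jacobi~\cite{Jac50}, whereas an eccentric orbit has infinitely many branch points~\cite{Win41}. Continuing a measurement around these points moves one spacecraft along its complexified ellipse while the attitude and the other spacecraft stay fixed. In effect, the camera sees a whole ellipse at each instant. The monodromy computation is in the style of topological Galois theory~\cite{Kho14}, and its last step is a commutator argument known as Ribet's lemma~\cite{Rib76}.

\section{Problem Formulation}

\subsection{Spacecraft Formation Configuration}

Consider $n\geq2$ spacecraft. Let $r_i\in\RR^3$ be the position of the $i$-th spacecraft in an inertial frame whose origin is the attracting center, and let $\rho_i=\|r_i\|$. Its attitude $R_i\in\SO$ maps body coordinates to inertial coordinates, and the relative attitudes are $Q_{ij}=R_j^\T R_i$.

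The sensing graph is a known directed graph with edge set $\mathcal E$. If $(i,j)\in\mathcal E$, the $i$-th spacecraft measures
\begin{align}
b_{ij}=R_i^\T\frac{r_j-r_i}{\|r_j-r_i\|}.\label{eqn:b}
\end{align}
The reverse edge need not be present. These are the only measurements, and they are recorded on a common time interval $\mathcal I$ of arbitrary positive length.

\begin{assump}\label{as:kep}
Each $r_i$ is an \textit{orbit}, that is, an elliptic or circular solution of $\ddot r=-\mu r/\|r\|^3$ with a known $\mu>0$. Also, $r_i\neq r_j$ on $\mathcal I$ for $(i,j)\in\mathcal E$.
\end{assump}

\begin{assump}\label{as:async}
The orbits are pairwise \textit{asynchronous}: $\rho_i-\rho_j$ is not constant in time for $i\neq j$.
\end{assump}

The second assumption allows equal periods, coplanar orbits, one circular orbit, and several spacecraft on the same eccentric ellipse. For a formation with a common period, it says only that no two altitude histories are identical.

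Replacing every $(r_i,R_i)$ by $(Cr_i,CR_i)$ for a constant $C\in\SO$ does not change \refeqn{b}. We call this a \textit{common rotation}. It preserves the relative attitudes, the angular velocities, and the attitude of each spacecraft with respect to its local orbital frame.

In the uniqueness statements, primes denote a competing explanation of the same data. The primed orbits must satisfy Assumption \ref{as:kep}, but they need not satisfy Assumption \ref{as:async}.

\subsection{Spacecraft Attitude and Orbital Dynamics}

With inertia matrix $J_i$, angular velocity $\Omega_i$ and control moment $u_i$, the attitude dynamics are
\begin{align}
J_i\dot\Omega_i+\Omega_i\times J_i\Omega_i=u_i,\qquad \dot R_i=R_i\hat\Omega_i,\label{eqn:euler}
\end{align}
where $\hat xy=x\times y$. The dot and cross products are extended to $\CC^3$ bilinearly, without conjugation, and $\im=\sqrt{-1}$.

An eccentric orbit can be written as $r(t)=Y(E(t))$, where
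\begin{gather}
Y(\theta)=a(\cos\theta-e)\,p+a\sqrt{1-e^2}\,\sin\theta\;q,\label{eqn:Y}\\
E-e\sin E=\nu(t-\tau),\qquad \nu=\sqrt{\mu/a^3}.\label{eqn:kepler}
\end{gather}
Here $0<e<1$, the vectors $p,q$ are orthonormal, and $\tau$ is a time of periapsis passage. With $z=\exp(\im\theta)$, we have
\begin{gather}
Y=\xi z+\bar\xi z^{-1}-aep,\nonumber\\
\xi=\frac a2\big(p-\im\sqrt{1-e^2}\,q\big),\qquad \xi\cdot\xi=\frac{a^2e^2}{4}\neq0.\label{eqn:xi}
\end{gather}

The radius $\rho=a(1-e\cos E)$ has least period $2\pi/\nu$, amplitude $ae$, and a minimum at $\tau$. Hence $\rho_i-\rho_j$ is constant exactly when both orbits are circular, or when they have the same $a$, $e$ and $\tau$ modulo the period. In the latter case we choose the same $\tau$ for both.

The \textit{clock} of an eccentric orbit is the function $E$. The clock of a circular orbit is $t$ itself, and for such an orbit we put $Y=r$, which is an entire function of $t$. Thus two orbits are asynchronous if and only if their clocks differ.

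\section{Attitude Determination Between Two Spacecraft}

We begin with a single LOS, measured by Spacecraft 1 toward Spacecraft 2. The results for formations are built on this case.

\subsection{Attitudes and Orbits in Complex Time}

A function on $\mathcal I$ is called \textit{single-valued} if it extends holomorphically to $\CC\setminus\Sigma$ for some closed discrete set $\Sigma$ disjoint from $\mathcal I$. Sums and products of such functions are single-valued. A \textit{lasso} is a loop that travels to a point of $\Sigma$, circles it once, and returns along the same path. Lassos generate the fundamental group of $\CC\setminus\Sigma$.

The torque-free case of the next statement is essentially classical~\cite{Jac50}. A short proof is included.

\begin{prop}\label{prop:att}
Consider a solution of \refeqn{euler} for which either $u=0$ or $\Omega$ is entire. Then $R$ is single-valued. So is its first variation $\delta R$ with respect to the initial conditions, with $u(t)$ held fixed.
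\end{prop}

\begin{proof}
If $\Omega$ is entire, then $R$, $\delta\Omega$ and $\delta R$ solve linear differential equations with entire coefficients, so they are entire.

Let $u=0$. The components of $\Omega$ in principal axes are multiples of Jacobi elliptic functions or of their degenerations~\cite[Ch.~VI]{Whi37}. Hence $\Omega$ is meromorphic with simple poles. At a pole with residue $v\neq0$, the leading terms of \refeqn{euler} give $v\times Jv=Jv$. Therefore the skew-symmetric matrix $\hat v$ has eigenvalues $0,1,-1$.

A lasso around this pole changes $R$ to $MR$, where $M$ is a complex orthogonal matrix of determinant one. The equation $\dot R=R\hat\Omega$ has a simple pole whose residue has integer eigenvalues, so all eigenvalues of $M$ equal one~\cite[Ch.~4]{Cod55}. The angular momentum $RJ\Omega$ is a real nonzero constant, and $M$ fixes it. On its orthogonal complement, $M$ has the form $\left[\begin{smallmatrix}c&-s\\ s&c\end{smallmatrix}\right]$, with eigenvalues $c\pm\im s=1$. Thus $M=I$, and $R$ is single-valued.

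The variational equation can be continued along any loop that avoids the poles. Solutions with nearby real initial conditions can be continued along the same loop, and they return to their initial values by what was just shown. Differentiating shows that $\delta R$ does too.
\end{proof}

Orbits behave in the opposite way.

\begin{prop}\label{prop:clock}
Let $E_1,\ldots,E_m$ be distinct eccentric clocks. Let $P(t,\theta_1,\ldots,\theta_m)$ be a trigonometric polynomial in $\theta_1,\ldots,\theta_m$ whose coefficients are single-valued functions of $t$. If
\begin{align}
P(t,E_1(t),\ldots,E_m(t))=0\quad\text{for all $t\in\mathcal I$},\label{eqn:P}
\end{align}
then all coefficients of $P$ vanish identically.
\end{prop}

\begin{proof}
We first study one clock. It is a branch of the inverse of the entire function
\begin{align*}
\kappa(\theta)=\tau+(\theta-e\sin\theta)/\nu.
\end{align*}
Define $\chi>0$ by $\cosh\chi=1/e$. The critical points of $\kappa$ are $2\pi l\pm\im\chi$ for $l\in\mathbb Z$. They are simple, and they are mapped bijectively onto
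\begin{align*}
\mathcal B=\big\{\tau+\big(2\pi l\pm\im(\chi-\tanh\chi)\big)/\nu\,\big|\,l\in\mathbb Z\big\}.
\end{align*}
Since $\chi-\tanh\chi$ is positive and strictly increasing, $\mathcal B$ contains no real point, and it determines $\nu$, $e$, and $\tau$ modulo the period. Distinct clocks therefore have distinct sets $\mathcal B$.

Consider the square $|\mathrm{Re}\,\theta|,|\mathrm{Im}\,\theta|\leq x$ with $x=(l+\frac12)\pi$, and write $y=\mathrm{Im}\,\theta$. On its vertical sides $\sin\theta=\pm\cosh y$, so
\begin{align*}
|\theta-e\sin\theta|\geq\max\{|y|,\;x-e\cosh y\}.
\end{align*}
On its horizontal sides, $|\theta-e\sin\theta|\geq e\sinh x-\sqrt2\,x$. Hence $|\kappa|\to\infty$ uniformly on the boundary as $l\to\infty$. It follows that every component of the preimage of a disk is bounded, and is mapped properly onto that disk.

Thus $\kappa$ is a covering over $\CC\setminus\mathcal B$, and it has infinitely many sheets by Picard's theorem. A lasso around a point of $\mathcal B$ exchanges two sheets and fixes the others, because exactly one simple critical point lies over that point.

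Now consider all $m$ clocks. Let $\Sigma$ be the union of $\mathcal B_1,\ldots,\mathcal B_m$ and the singular sets of the coefficients. Fix $t_0$ in the interior of $\mathcal I$, and let $\mathcal F_k=\kappa_k^{-1}(t_0)$. The fundamental group $\Gamma$ of $\CC\setminus\Sigma$ acts on each $\mathcal F_k$. This action is transitive, since $\CC\setminus\kappa_k^{-1}(\Sigma)$ is connected, and it is generated by transpositions. Its image is therefore the group $\mathsf S_k$ of all permutations of $\mathcal F_k$ with finite support. The subgroup $\mathsf A_k$ of even permutations is transitive and equal to its own commutator subgroup.

For $j\neq k$, one of $\mathcal B_j,\mathcal B_k$ has a point outside the other. A lasso around it is a transposition on one fiber and the identity on the other. Its conjugates generate one full factor of $\mathsf S_j\times\mathsf S_k$, and $\Gamma$ maps onto the other factor. So $\Gamma$ maps onto $\mathsf S_j\times\mathsf S_k$. In particular, the kernel $\Gamma_j$ of the action on $\mathcal F_j$ maps onto $\mathsf S_k$.

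If the images in $\mathsf S_k$ of two normal subgroups of $\Gamma$ contain $\mathsf A_k$, then so does the image of their intersection, since the intersection contains their commutators. By induction, the image of $\bigcap_{j\neq k}\Gamma_j$ contains $\mathsf A_k$. We can thus move any one clock to any sheet without moving the others. Hence $\Gamma$ is transitive on $\mathcal F_1\times\cdots\times\mathcal F_m$.

Analytic continuation of \refeqn{P} now gives $P(t_0,\theta)=0$ on this product. The map $\theta\mapsto\exp(\im\theta)$ is injective on $\mathcal F_k$, because $\theta=\nu_k(t_0-\tau_k)+e_k\sin\theta$ there. So the Laurent polynomial $P(t_0,\cdot)$ vanishes on a product of infinite sets, and its coefficients are zero. This holds for an interval of $t_0$, which proves the claim.
\end{proof}

In words, a polynomial identity among orbits and single-valued functions remains true when each eccentric clock is replaced by an independent variable. We refer to this step as \textit{decoupling}.

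\subsection{Attitude Determination from One Line-of-Sight}

The pair of orbits $(-r_2,-r_1)$ has the same relative position as $(r_1,r_2)$. We call it the \textit{exchanged} pair. The main result is that there is no other ambiguity.

\begin{prop}\label{prop:one}
Let $\mathcal E=\{(1,2)\}$, let Assumption \ref{as:kep} hold, and let $R_1$ be single-valued.
\begin{itemize}
\item[(i)] Suppose that $r_1,r_2$ are asynchronous. If orbits $r_1',r_2'$ and a single-valued attitude $R_1'$ produce the same $b_{12}$ on $\mathcal I$, then there is a constant $C\in\SO$ such that $R_1'=CR_1$ and
\begin{align}
(r_1',r_2')\in\{(Cr_1,Cr_2),\;(-Cr_2,-Cr_1)\}.\label{eqn:two}
\end{align}
\item[(ii)] If $r_1,r_2$ are not asynchronous, then a continuum of triples $(r_1',r_2',R_1')$ with single-valued $R_1'$ produce the same $b_{12}$ and are not of this form. If $\rho_1\equiv\rho_2$, they can be chosen with $R_1'=R_1$.
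\end{itemize}
\end{prop}

\begin{proof}
Let $d=r_2-r_1$, $d'=r_2'-r_1'$ and $H=R_1'R_1^\T$. The matrix $H$ is single-valued, and equality of the measurements means that
\begin{align}
d'/\|d'\|=Hd/\|d\|\quad\text{on $\mathcal I$}.\label{eqn:Hd}
\end{align}
At least one of $r_1,r_2$ is eccentric. The conclusion is unaffected by exchanging this pair, so we may suppose that $r_2$ is eccentric.

Decouple the identity $d'\times Hd=0$. Then fix $t\in\mathcal I$, let the clock of $r_2$ be a free variable $\theta$, and keep all other clocks at their true values. Since $r_1$ has a different clock, we obtain
\begin{align}
D'(\theta)\times H\,(Y_2(\theta)-r_1)=0\quad\text{for all $\theta$},\label{eqn:cone}
\end{align}
where $D'$ is the decoupled form of $d'$.

We claim that exactly one primed orbit has the clock of $r_2$. If neither does, then $D'=d'(t)\neq0$ is independent of $\theta$, and \refeqn{cone} places the ellipse $Y_2$ in a line. This is impossible.

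If both do, then $D'=AY_2(\theta)$ for a nonzero linear map $A$ on the plane of $Y_2$. Each line through the origin in that plane meets the ellipse at two points. Except for at most one such line, the two points give nonzero parallel values of $D'$. By \refeqn{cone}, they are then collinear with $r_1$. So $r_1$ lies on infinitely many lines through the origin, and $r_1=0$. This is also impossible, and the claim follows.

After exchanging the primed pair if necessary, we have $D'=Y_2'(\theta)-r_1'$, where $Y_2'$ has the same $a$ and $e$ as $Y_2$. By \refeqn{xi}, the coefficient of $z^2$ in \refeqn{cone} is $\xi_2'\times H\xi_2$. Hence $\xi_2'=\sigma H\xi_2$ for some $\sigma\in\CC$. Since $\xi_2'\cdot\xi_2'=\xi_2\cdot\xi_2\neq0$, we have $\sigma=\pm1$. Taking real and imaginary parts gives
\begin{align}
p_2'=\sigma Hp_2,\qquad q_2'=\sigma Hq_2,\qquad Y_2'=\sigma HY_2.\label{eqn:pq}
\end{align}
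Equation \refeqn{cone} now reduces to
\begin{align*}
(\sigma Hr_1-r_1')\times H(Y_2(\theta)-r_1)=0\quad\text{for all $\theta$}.
\end{align*}
The ellipse is not contained in a line, so $r_1'=\sigma Hr_1$. Then $d'=\sigma Hd$, and \refeqn{Hd} forces $\sigma=1$. By \refeqn{pq}, $H(t)$ is the unique rotation taking $p_2,q_2$ to $p_2',q_2'$. It is therefore a constant $C$, which shows (i).

For (ii), suppose first that $\rho_1\equiv\rho_2$. Then $r_2=\exp(2\phi\hat v)r_1$ for a constant unit vector $v$ and some $0<\phi\leq\pi/2$. For $0<\psi<\pi$, set
\begin{align*}
r_1'=\exp((\phi-\psi)\hat v)r_1,\qquad r_2'=\exp((\phi+\psi)\hat v)r_1.
\end{align*}
These pairs are distinct, and $d'=2\sin\psi\;\hat v\exp(\phi\hat v)r_1$ has the direction of $d$. With $R_1'=R_1$, at most two of them satisfy \refeqn{two}.

In the remaining case both orbits are circular, so $d$ is entire. It is not constant, as it is nonzero and has zero mean. The attitude $R_1'=\exp(c\hat d)R_1$ is single-valued and gives the same $b_{12}$ with the same orbits. For small $c\neq0$, the factor $\exp(c\hat d)$ is not constant. This shows (ii).
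\end{proof}

By Proposition \ref{prop:att}, part (i) applies to torque-free motion, even when the competing body has a different inertia. So on asynchronous orbits, the track of one point in the camera of a tumbling spacecraft determines its angular velocity. It also leaves exactly two candidates for the body-frame direction of the Earth together with the two orbits. For two circular orbits of different radii, the motions constructed in (ii) need not be torque-free, and we do not classify the torque-free ambiguities of that case.

Uniqueness alone does not give robustness, since single-valued motions approximate all smooth ones. Robustness will be obtained for the finite-dimensional model \refeqn{euler} from the following linearized statement. If $\delta R_1=\hat wR_1$, then $\delta b_{12}=0$ is equivalent to
\begin{align}
(\delta d-w\times d)\times d=0.\label{eqn:lin}
\end{align}

\begin{prop}\label{prop:lin}
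Let $r_1,r_2$ be asynchronous orbits, let $\delta r_1,\delta r_2$ solve the linearized Kepler equations along them, and let $w:\mathcal I\to\RR^3$ be single-valued. If \refeqn{lin} holds on $\mathcal I$, then $w$ is constant and $\delta r_k=w\times r_k$ for $k=1,2$.
\end{prop}

\begin{proof}
The variation of a circular orbit is entire, since it solves a linear equation with entire coefficients. By \refeqn{Y} and \refeqn{kepler}, the variation of an eccentric orbit is the value at $\theta=E(t)$ of
\begin{align*}
\delta Y&=\omega\times Y+\delta a\,\partial_aY+\delta e\,\partial_eY\\
&\quad+\frac{\delta\nu\,(t-\tau)-\nu\,\delta\tau+\delta e\sin\theta}{1-e\cos\theta}\,\partial_\theta Y,
\end{align*}
where the constant $\omega\in\RR^3$ describes the variation of $p,q$.

By symmetry, let $r_2$ be eccentric, and omit the subscript on its elements. Clear denominators in \refeqn{lin}, decouple, and free only the clock of $r_2$. For each $t\in\mathcal I$, this gives the identity in $\theta$
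\begin{align}
\big(\delta Y-\delta r_1-w\times(Y-r_1)\big)\times(Y-r_1)=0.\label{eqn:lin2}
\end{align}
At the zeros $\theta=\pm\im\chi$ of $1-e\cos\theta$, both $Y$ and $\partial_\theta Y$ are nonzero multiples of $p\pm\im q$. As $r_1$ is real and nonzero, $\partial_\theta Y\times(Y-r_1)\neq0$ there. The residues of \refeqn{lin2} therefore give
\begin{align*}
\delta\nu\,(t-\tau)-\nu\,\delta\tau\pm\im\,\delta e\sinh\chi=0\quad\text{for $t\in\mathcal I$}.
\end{align*}
Hence $\delta a=\delta e=\delta\tau=0$, and $\delta Y=\omega\times Y$.

The coefficient of $z^2$ in \refeqn{lin2} now shows that $(\omega-w)\times\xi$ is a multiple of $\xi$. It is also orthogonal to $\xi$, so it vanishes by \refeqn{xi}. The real vector $\omega-w$ is then parallel to both $p$ and $q$, so $w=\omega$. Finally, \refeqn{lin2} becomes $(w\times r_1-\delta r_1)\times(Y-r_1)=0$ for all $\theta$, which gives $\delta r_1=w\times r_1$.
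\end{proof}

\section{Attitude Formation Determination and Tracking}

With more spacecraft, additional LOS can replace the attitude model altogether. Alternatively, the model can be kept and each spacecraft given a single LOS. We treat these in turn.

\subsection{Three or Four Spacecraft Without an Attitude Model}

Suppose that Spacecraft 1 is subject to arbitrary unknown moments. The angle between $b_{12}$ and $b_{13}$ does not depend on its attitude. This one scalar signal is enough to recover three orbits.

\begin{prop}\label{prop:angle}
Let Assumptions \ref{as:kep} and \ref{as:async} hold.
\begin{itemize}
\item[(i)] Let $\mathcal E=\{(1,2),(1,3)\}$. If orbits $r_1',r_2',r_3'$ produce the same $b_{12}\cdot b_{13}$ on $\mathcal I$, then, after possibly interchanging $r_2'$ and $r_3'$, there is $C\in\Orth$ with $r_k'=Cr_k$ for $k=1,2,3$.
\item[(ii)] Let $\mathcal E=\{(1,2),(1,3),(1,4)\}$, and let $R_1$ be continuous. If orbits $r_1',\ldots,r_4'$ and a continuous attitude $R_1'$ produce the same three LOS on $\mathcal I$, then there is $C\in\SO$ with $R_1'=CR_1$ on $\mathcal I$ and $r_k'=Cr_k$ for all $k$.
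\end{itemize}
\end{prop}

\begin{proof}
Let $\theta_k$ be the variable for the clock of $r_k$, which is $t$ if $r_k$ is circular. Put $D_j=Y_j(\theta_j)-Y_1(\theta_1)$ and
\begin{align*}
F=\frac{(D_2\cdot D_3)^2}{(D_2\cdot D_2)(D_3\cdot D_3)}.
\end{align*}
Define $D_j'$ and $F'$ in the same way from the primed orbits and their clocks. Clearing denominators and decoupling gives $F=F'$ for independent clocks. Both sides are rational in $z=\exp(\im\theta)$ for each eccentric clock. Note that the direction of $D_j$ takes infinitely many values when either $\theta_1$ or $\theta_j$ runs through an interval, since no arc of an ellipse is straight.

\textit{Step 1: matching the clocks.} Suppose that $F$ is independent of $\theta_2$, and fix $\theta_1$. For every $\theta_3$ with $D_3\neq0$, an arc of directions of $D_2$ then lies on a circle of the unit sphere with axis $D_3$. Three points of a circle determine its axis, so $D_3$ stays on one line. This is a contradiction. Hence $F$ depends on $\theta_2$, and likewise on $\theta_3$.

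At least one target is eccentric. Let $j$ be any such target, and let $k$ be the other target. By \refeqn{xi},
\begin{align}
\lim_{z_j\to\infty}F=\frac{(\xi_j\cdot D_k/\|D_k\|)^2}{\xi_j\cdot\xi_j}.\label{eqn:lim}
\end{align}
This number determines the components of $D_k/\|D_k\|$ along $p_j$ and $q_j$ up to a common sign, so it leaves at most four directions for $D_k$. Hence \refeqn{lim} is not constant in $\theta_1$, and neither is $F$.

Thus $F'$ depends on all three unprimed clocks, and these must be the clocks of the three primed orbits in some order. The limit \refeqn{lim} for an eccentric target is not constant. For an eccentric observer, in contrast, $F\to1$ as $z_1\to\infty$. So $F$ reveals whether each eccentric clock belongs to the observer or to a target, and the role of a circular clock follows by elimination. After possibly interchanging the primed targets, $r_k'$ has the clock of $r_k$ for every $k$.

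\textit{Step 2: matching the ranges.} We show that $\|D_2\|=\|D_2'\|$ identically. The argument for $D_3$ is the same. Let $(l,m)=(2,1)$ if $r_2$ is eccentric, and $(l,m)=(1,2)$ otherwise. Then $r_l$ is eccentric. Fix a real $\theta_m$, and define
\begin{align*}
g(z)=z^2\,D_2\cdot D_2,\qquad \tilde g(z)=z^2\,D_2'\cdot D_2',\qquad z=z_l.
\end{align*}
These are quartics whose leading and constant coefficients all equal $a_l^2e_l^2/4$.

Fix $z_0\neq0$ off the unit circle. We claim that, for all but isolated $\theta_3$, the order of the pole of $F$ at $z_0$ equals the multiplicity of $z_0$ as a zero of $g$.

First, $D_3\cdot D_3\neq0$ at $z_0$ for all but isolated $\theta_3$. If $l=2$, this is clear, since $D_3$ does not involve $z$. If $l=1$, then $r_3$ is eccentric, and $D_3\cdot D_3$ has the nonzero term $(\xi_3\cdot\xi_3)z_3^2$.

Second, suppose that $g(z_0)=0$. The vector $Y_l$ is not real at $z_0$, so $D_2$ is nonzero there, while $D_2\cdot D_2=0$. Such a vector is not a complex multiple of the real normal of the third orbit. Hence $D_2\cdot D_3$ at $z_0$ is a nonconstant analytic function of $\theta_3$, and no cancellation occurs outside isolated values. This proves the claim.

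The claim also applies to $F'$ and $\tilde g$. So $g$ and $\tilde g$ have the same zeros off the unit circle, with multiplicities.

A zero of $g$ on the unit circle occurs only if $Y_m(\theta_m)$ lies on the ellipse $Y_l$, and there is then exactly one, of multiplicity two. If $Y_1$ and $Y_2$ trace different curves, this happens only for isolated $\theta_m$. For all other $\theta_m$, the four zeros agree and $g=\tilde g$, which extends to every $\theta_m$ by continuity. The same holds if $Y_1'$ and $Y_2'$ trace different curves.

In the remaining case, $Y_1(\theta)=Y_2(\sigma\theta)$ and $Y_1'(\theta)=Y_2'(\sigma'\theta)$ are eccentric, with $\sigma,\sigma'\in\{\pm1\}$. The double zeros are $\exp(\im\sigma\theta_m)$ and $\exp(\im\sigma'\theta_m)$. The zeros of each quartic have product one, so $\exp(2\im\sigma\theta_m)=\exp(2\im\sigma'\theta_m)$ for all $\theta_m$. Thus $\sigma=\sigma'$, and again $g=\tilde g$.

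\textit{Step 3: congruence.} Along the true motion, the two triangles now have two equal sides and an equal included angle. Their third sides are therefore equal, and decoupling gives
\begin{align}
\|Y_j(\theta_j)-Y_k(\theta_k)\|=\|Y_j'(\theta_j)-Y_k'(\theta_k)\|\label{eqn:dist}
\end{align}
for $j\neq k$ and all real values of the clocks.

For each eccentric orbit, $Y_k'$ is a rotated copy of $Y_k$. Together with \refeqn{dist}, this shows that the correspondence $Y_k(\theta)\mapsto Y_k'(\theta)$ on the eccentric orbits preserves all distances. It extends to an isometry $C$ of $\RR^3$. On the plane of an eccentric orbit, $C$ agrees with a rotation about the origin, so $C\in\Orth$.

If some $r_k$ is circular, then $C^\T r_k'(t)$ and $r_k(t)$ have equal distances to every point of the other two ellipses. So they coincide, or those ellipses are coplanar and the two points are mirror images in their plane. By analyticity, one alternative holds for all $t$. In the second case we compose $C$ with the reflection. This shows (i).

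For (ii), apply (i) to each pair of targets. Every primed pair has the same two clocks as the corresponding unprimed pair. The three target clocks are distinct, so no interchange occurs. Hence $r_j'(t)\cdot r_k'(s)=r_j(t)\cdot r_k(s)$ for all $j,k,t,s$, and a single $C\in\Orth$ gives $r_k'=Cr_k$ for all $k$. With $d_j=r_j-r_1$, equality of the LOS becomes
\begin{align}
R_1'R_1^\T d_j=Cd_j\quad\text{on $\mathcal I$},\qquad j=2,3,4.\label{eqn:RC}
\end{align}

If all four orbits lie in one plane, we may take $\det C=1$. Since $F\not\equiv1$, decoupling shows that $d_2\times d_3\neq0$ except at isolated times, so \refeqn{RC} and continuity give $R_1'=CR_1$.

Otherwise, we claim that $\det[d_2,d_3,d_4]\not\equiv0$. If it vanished identically, decoupling would make the four points $Y_k(\theta_k)$ coplanar for all values of the clocks. The first three are non-collinear for a dense set of values, and their plane would contain the whole fourth orbit. All four orbits would then lie in the plane of the fourth, a contradiction. So \refeqn{RC} and continuity again give $R_1'=CR_1$, and $C\in\SO$.
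\end{proof}

Three is the smallest number of LOS for which (ii) holds. Given two non-collinear LOS, one can interchange the two target orbits and turn the observer by $180^\circ$ about the bisector of the LOS, without changing either measurement.

\subsection{Relative Attitude Determination Between $n$ Spacecraft}

We return to single-valued attitudes, such as those of a coasting formation, and allow an arbitrary sensing graph.

\begin{assump}\label{as:graph}
Every spacecraft has an outgoing edge, and the sensing graph is connected when edge directions are ignored.
\end{assump}

\begin{prop}\label{prop:graph}
Let Assumptions \ref{as:kep} and \ref{as:async} hold, and consider true and competing attitudes that are single-valued.
\begin{itemize}
\item[(i)] The measurements on $\mathcal I$ determine all relative attitudes if and only if Assumption \ref{as:graph} holds.
\item[(ii)] If Assumption \ref{as:graph} holds and $n\geq3$, they determine all orbits and attitudes up to a common rotation.
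\end{itemize}
Both statements remain true if all attitudes are restricted to be torque-free.
\end{prop}

\begin{proof}
If the $i$-th spacecraft has no outgoing edge, replace $R_i$ by $CR_i$ with $C\neq I$. If the graph is disconnected, apply such a rotation to the orbits and attitudes of one component. Either change preserves \refeqn{b} and \refeqn{euler}, and alters some relative attitude. This shows necessity.

Conversely, let Assumption \ref{as:graph} hold. By Proposition \ref{prop:one}, $R_i'=C_iR_i$ for constants $C_i\in\SO$. On each edge $(i,j)$, the pair $(r_i',r_j')$ equals $(C_ir_i,C_ir_j)$ or $(-C_ir_j,-C_ir_i)$.

Let $n\geq3$, and suppose that an edge between $i$ and $j$ is exchanged. By connectivity, one of its ends, say $j$, is adjacent to a third spacecraft $k$. The first edge gives $\rho_j'=\rho_i$, and the second gives $\rho_j'\in\{\rho_j,\rho_k\}$. This contradicts Assumption \ref{as:async}, so no edge is exchanged.

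For every edge $(i,j)$, we then have $C_ir_j=r_j'=C_jr_j$, where the second equality comes from an edge leaving $j$. Two rotations that agree on a plane are equal. So $C_i=C_j$, and connectivity gives (ii).

If $n=2$, both edges are present. Either both are exchanged or neither is, according to whether $\rho_1'=\rho_2$ or $\rho_1'=\rho_1$. In both cases $C_1$ and $C_2$ agree on an orbital plane, so $Q_{12}'=Q_{12}$.
\end{proof}

The changes used to prove necessity are invisible under any control moments. Hence no controller based on these measurements can dispense with Assumption \ref{as:graph}.

\subsection{Relative Attitude Formation Tracking}

We now close the loop. Unknown accelerations are added to the orbital dynamics, unknown moments are added to \refeqn{euler}, and noise is added to \refeqn{b}. All of these are measurable and bounded in norm by a constant $\Delta\geq0$. The model without them is called \textit{nominal}. Fix any window length $T>0$.

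\begin{assump}\label{as:prior}
The inertias are known, and $\|\Omega_i(0)\|\leq B$ for a known $B$. The orbital state $(r_i,\dot r_i)_{i=1}^n$ stays in a known compact set $\mathcal O$ that is invariant under common rotations. The nominal orbits starting from each point of $\mathcal O$ satisfy Assumptions \ref{as:kep} and \ref{as:async} with $\mathcal I=[0,T]$.
\end{assump}

\begin{assump}\label{as:cmd}
The commands are $Q_{ij}^d=(R_j^d)^\T R_i^d$, where $\dot R_i^d=R_i^d\hat\Omega_i^d$. Each $\Omega_i^d$ is entire, and it is bounded on every horizontal strip of finite width in $\CC$.
\end{assump}

The set $\mathcal O$ need not be small, so no accurate initial orbit estimate is assumed. The commands include constant rates, finite sums of sinusoids, and the sinusoidal Euler-angle commands used in~\cite{WuLee12}.

Let $X=(r_i,\dot r_i,R_i,\Omega_i)_{i=1}^n$ be the state modulo common rotations. It is represented with $R_1=I$, and distances are Euclidean in the remaining entries. Let $\Phi(X,u)$ be the nominal record of all LOS over one window, starting from $X$ with continuous moments $u$. Records and moments carry the supremum norm. Let $\mathcal K$ be the compact set of states with orbital part in $\mathcal O$, arbitrary attitudes, and $\|\Omega_i\|\leq B$.

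The records are pooled at the end of each window. The estimate $\bar X_k$ of $X(kT)$ is produced by the following moving horizon scheme, in the spirit of~\cite{Mic95}, with a radius $\epsilon>0$.
\begin{itemize}
\item On $[0,T]$, set $u=0$. Choose $X\in\mathcal K$ minimizing the distance from $\Phi(X,0)$ to the measured record, and propagate it nominally to obtain $\bar X_1$.
\item Obtain $\bar X_2$ by propagating $\bar X_1$ nominally under the moments applied on $[T,2T]$.
\item For $k\geq2$, minimize the distance from $\Phi(X,u)$ to the record of $[kT,(k+1)T]$ over $\|X-\bar X_k\|\leq\epsilon$. Propagate a minimizer nominally to obtain $\bar X_{k+1}$.
\end{itemize}

For $k\geq1$, the moments on $[kT,(k+1)T]$ are computed from the attitudes $\bar R_i$ and rates $\bar\Omega_i$ in $\bar X_k$. Let $C=\bar R_1R_1^d(kT)^\T$, and choose $\eta_i,\zeta_i\in\RR^3$ with $\|\eta_i\|\leq\pi$ such that
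\begin{align*}
\bar R_i&=CR_i^d(kT)\exp\hat\eta_i,\\
\zeta_i&=\bar\Omega_i-\exp(-\hat\eta_i)\,\Omega_i^d(kT).
\end{align*}
With $s=t/T-k$, $\alpha=1-3s^2+2s^3$ and $\beta=Ts(1-s)^2$, set
\begin{gather}
R_i^*=CR_i^d\exp(\alpha\hat\eta_i)\exp(\beta\hat\zeta_i),\quad \hat\Omega_i^*=(R_i^*)^\T\dot R_i^*,\nonumber\\
u_i=J_i\dot\Omega_i^*+\Omega_i^*\times J_i\Omega_i^*.\label{eqn:u}
\end{gather}
The planned motion $(R_i^*,\Omega_i^*)$ starts at $(\bar R_i,\bar\Omega_i)$ and ends at $(CR_i^d,\Omega_i^d)$.

\begin{prop}\label{prop:track}
Let $n\geq3$, and let Assumptions \ref{as:graph}--\ref{as:cmd} hold. There are positive constants $\epsilon,\Delta_0,L$ such that, for all initial attitudes and all $\Delta\leq\Delta_0$, the moments \refeqn{u} are bounded and
\begin{align}
\|Q_{ij}(t)-Q_{ij}^d(t)\|+\|\Omega_i(t)-\Omega_i^d(t)\|\leq L\Delta\label{eqn:err}
\end{align}
for all $i,j$ and all $t\geq2T$. In particular, tracking is exact from time $2T$ when $\Delta=0$.
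\end{prop}

\begin{proof}
Throughout, $c$ denotes constants independent of $k$ and $\Delta$. By Montel's theorem, the real translates of $(\Omega_1^d,\ldots,\Omega_n^d)$ have a compact closure $\mathcal H$ in the space of entire functions. Let $\mathcal Z$ consist of the pairs $(X,u)$ with orbital part in $\mathcal O$, arbitrary attitudes, and
\begin{align*}
\Omega_i=f_i(0),\qquad u_i=J_i\dot f_i+f_i\times J_if_i
\end{align*}
for some $f\in\mathcal H$. This set is compact, and its nominal solutions have the entire angular velocities $f_i$.

We first show that $\partial_X\Phi$ is injective on $\mathcal K\times\{0\}$ and on $\mathcal Z$. Take a variation in its kernel, and write $\delta R_i=\hat w_iR_i$. Each $w_i$ is single-valued by Proposition \ref{prop:att}. By Proposition \ref{prop:lin}, each $w_i$ is constant, and $\delta r_i=w_i\times r_i$, $\delta r_j=w_i\times r_j$ on every edge $(i,j)$. Since $j$ also has an outgoing edge, $(w_i-w_j)\times r_j\equiv0$, so $w_i=w_j$. Connectivity and the normalization $R_1=I$ give $w_i=0$ for all $i$. Thus the variation is zero.

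It follows that
\begin{align}
\|X-X'\|\leq c\,\|\Phi(X,u)-\Phi(X',u)\|\label{eqn:lip}
\end{align}
in each of the following cases, for a sufficiently small $\epsilon$:
\begin{itemize}
\item[(a)] $u=0$ and $X,X'\in\mathcal K$;
\item[(b)] for some $(X_0,u_0)\in\mathcal Z$, both $X$ and $X'$ are within $3\epsilon$ of $X_0$, and $u$ is within $3\epsilon$ of $u_0$.
\end{itemize}
Indeed, otherwise there are sequences along which the ratio of the record difference to $\|X-X'\|$ tends to zero, with $\epsilon\to0$ in case (b). By compactness, we may assume that $X$, $X'$ and $u$ converge. The limits of $X$ and $X'$ coincide, by Proposition \ref{prop:graph} in case (a) and by construction in case (b). Since $\partial_X\Phi$ is continuous in $(X,u)$, a limit of $(X-X')/\|X-X'\|$ is a unit tangent vector in its kernel. This is a contradiction.

Define the estimation error and the size of the planned correction by
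\begin{align*}
\lambda_k=\|\bar X_k-X(kT)\|,\qquad \gamma_k=\max_i\,(\|\eta_i\|+\|\zeta_i\|).
\end{align*}
On one window with bounded initial rates and moments, Gronwall's inequality shows that, for small $\Delta$, the true trajectory and the measured record are within $c\Delta$ of the nominal ones from the same initial state. So if the true initial state is a candidate in a minimization, the minimizer has residual at most $c\Delta$. If \refeqn{lip} also applies, the minimizer is within $c\Delta$ of the true state.

By case (a), $\lambda_1\leq c\Delta$. The moments on $[T,2T]$ are bounded uniformly over $\mathcal K$, so $\lambda_2\leq c\Delta$. Also $\gamma_2=0$, since $\bar X_2$ is the end of the planned motion.

Now let $k\geq2$, and suppose that $\lambda_k$ and $\gamma_k$ are below a small fixed threshold. Let $X_0$ be $X(kT)$ with its rates replaced by $\Omega_i^d(kT)$, and let $u_0$ be \refeqn{u} with $\eta_i=\zeta_i=0$. Then $(X_0,u_0)\in\mathcal Z$, and
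\begin{align*}
\|\bar X_k-X_0\|\leq c(\lambda_k+\gamma_k),\qquad\|u-u_0\|\leq c\gamma_k.
\end{align*}
For a small enough threshold, the search ball contains $X(kT)$ and case (b) applies throughout that ball. Hence
\begin{align}
\lambda_{k+1}\leq c\Delta,\label{eqn:ind1}
\end{align}
with a constant that does not depend on $\lambda_k$ or $\gamma_k$.

On this window, the true motion stays within $c(\lambda_k+\Delta)$ of the planned motion, which meets the command exactly at the end. Therefore
\begin{align}
\gamma_{k+1}\leq c(\lambda_k+\lambda_{k+1}+\Delta).\label{eqn:ind2}
\end{align}
If $\Delta_0$ is small, \refeqn{ind1} and \refeqn{ind2} keep both quantities below the threshold, and induction gives $\lambda_k,\gamma_k\leq c\Delta$ for all $k\geq2$. The planned motion is within $c\gamma_k$ of the command throughout the window. This proves \refeqn{err} and the bound on the moments.
\end{proof}

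The constants depend on $T$, $\mathcal O$, $B$, the inertias, the graph and the commands, and they are not made explicit. They should be expected to be poor for short windows and for tight formations, where range is unobservable under linearized relative motion~\cite{Wof09}. Oblateness and gravity-gradient moments are covered only when they fit within the bound $\Delta_0$.

\section{Example}

The following example is worked out analytically. Place seven spacecraft on one ellipse \refeqn{Y} with $0<e<1$, and let their periapsis times $\tau_1,\ldots,\tau_7$ be distinct modulo the period. Let each spacecraft watch the next one:
\begin{align*}
\mathcal E=\{(1,2),(2,3),\ldots,(6,7),(7,1)\}.
\end{align*}
The spacecraft never collide and their clocks are distinct, so Assumptions \ref{as:kep}--\ref{as:graph} hold. The graph has no reciprocal edge and no triangle.

By Proposition \ref{prop:graph}, any coasting interval determines all relative attitudes, all angular velocities, and the attitude of each spacecraft in its local orbital frame. The spacecraft need not know that they share an ellipse. With known inertias and bounded initial rates, Proposition \ref{prop:track} applies to the commands of the seven-spacecraft example in~\cite{WuLee12}. For $\mathcal O$, one may take a small invariant compact neighborhood of this periodic motion and its rotated copies, provided that any disturbing accelerations keep the formation inside it. That example uses eighteen LOS and seven angular velocity measurements, while this one uses seven LOS alone.

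Now set $e=0$, so that Assumption \ref{as:async} fails. Advance Spacecraft 1 along the circle by a small angle $2\psi$. The directions of $r_2-r_1$ and $r_1-r_7$ both turn by $\psi$ about the orbit normal. Applying the same rotation to $R_1$ and $R_7$ restores every measurement, for any control moments, but it changes $Q_{12}$. So on a circle, no controller can guarantee the desired relative attitudes from these measurements, although they determine the relative attitudes for every $0<e<1$.

\end{document}
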